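# Optimal Identification Distance: Common Formulas and Estimation Rates for Two Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification distances score a learned causal graph by how many of the identifying formulas read off it fail in the true graph. The score depends on which formulas are read off. We study the best score that any identification strategy can attain, and so ask when two directed acyclic graphs share an identifying formula. For all effects at once the answer is graphical: a set of graphs shares a formula for every effect exactly when no edge occurs in both directions. For a single effect no such criterion is possible. The existence of a common formula is undecidable, even when the pair of graphs is known to identify the effect. An identified effect without a formula can be very hard to estimate: every minimax rate $n^{-1/(2k)}$ occurs, and no computable function of the number of nodes bounds $k$. Finally, no algorithm can tell graphs that share formulas for almost all effects from graphs that share formulas for almost none. All results hold for strictly positive finite distributions without hidden variables.

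## 1 Introduction

A causal graph turns a question about an intervention into a formula in the observational distribution (Pearl, 2009). The graph at hand is rarely exactly right, whether it was learned from data or drawn by an expert. A formula taken from a wrong graph may nevertheless be correct. This suggests judging a graph by its formulas.

Peters and Bühlmann (2015) do so for parent adjustment. Henckel, Würtzen and Weichwald (2024) attach a distance to every identification strategy, and show that the choice of strategy matters: their Parent-AID can be nearly maximal while their Ancestor-AID is zero. Which errors, then, belong to the graph and which to the strategy? An error is unavoidable exactly when no formula is valid in both graphs. An analyst who trusts that one of two graphs is right, and wants one estimator for both, faces the same question.

Earlier work falls into two groups. The first takes the formula as given. Z. Li and Kilbertus (2025) compare formulas obtained by fixing, Freni, Henckel and Weichwald (2026) formalize verification and give a randomized falsifier, and Tikka (2026) gives a sufficient test for a derived formula to remain valid in another graph. These methods do not decide whether some other formula would have worked.

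The second group combines several sources of knowledge. Yvernes et al. (2025) compare notions of identifiability for collections of graphs. C. T. Li (2024) shows that the conditional independences implied by two directed acyclic graphs (DAGs) are undecidable. This is the closest result to ours. It concerns independences rather than formulas or rates, and it relies on functional dependencies, which positivity excludes. Kivva, Novik and Kiyavash (2026) find a query that is identifiable from several margins but has no rational formula. In our setting the full joint distribution is observed.

**Contribution.** We define the optimal identification distance as the minimum over all strategies and prove three results.

- We construct one formula per effect that is valid in all DAGs whose edges follow a given tournament. The tournament may be cyclic. Hence the distance is zero exactly when no edge is reversed (Theorem 4).
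- Having a common formula is strictly stronger than being identified by the pair, and the gap between the two is itself undecidable. Within this gap the minimax rate can be $n^{-1/(2k)}$ for any $k\ge2$, with no computable bound on $k$ (Theorem 9).
- The normalized distance cannot be approximated to within any constant smaller than $1/2$ (Theorem 10).

## 2 Preliminaries

**Causal DAGs.** All DAGs under comparison have the same set $\mathbf V$ of $p$ nodes. A node counts as its own ancestor and descendant. Each variable has a finite state space with a distinguished reference value. We write $\mathcal M(\mathcal G)$ for the strictly positive mass functions, on any such state spaces, that factorize according to $\mathcal G$. One-point state spaces are allowed; pairing each variable with an independent coin removes them from all examples below. For $f\in\mathcal M(\mathcal G)$, the effect of $T$ on $Y$ is the array
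$$\theta_{\mathcal G}(f)=\Big(\sum_{\mathbf v\setminus\{t,y\}} \frac{f(\mathbf v)}{f(t\mid \mathrm{Pa}(T,\mathcal G))}\Big)_{t,y}.$$
Arrays carry the $\ell_1$ norm.

**Identifying formula.** As in Tikka (2026), a formula is built from $f(\mathbf v)$ by products, quotients, sums over a variable, and substitution of reference values. This covers marginals, conditionals and adjustment. A formula identifies an effect in $\mathcal G$ if it equals $\theta_{\mathcal G}(f)$ for all $f\in\mathcal M(\mathcal G)$. On fixed state spaces a formula is a positive rational function without poles, so it is Lipschitz on $\{f\ge b\}$ for each $b>0$.

**Projections.** For a node $U$, let $E_U$ be conditional expectation given $U$, acting on the mean-zero functions in $L^2(f)$. Then $U\perp W$ if and only if $E_UE_W=0$, and $U\perp W\mid V$ implies $E_UE_W=E_UE_VE_W$. By positivity, $\|E_UE_W\|<1$ for $U\ne W$.

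## 3 Optimal Identification Distance

### 3.1 Framework

An *instance* is a tuple $(\mathcal G,\mathcal H,T,Y)$ of two DAGs and two distinct nodes.

**Definition 1** (Common Formula and Conflict). An instance has a *common formula* if one formula identifies the effect of $T$ on $Y$ in both graphs. It has a *conflict* if $\theta_{\mathcal G}(f)\neq\theta_{\mathcal H}(f)$ for some $f\in\mathcal M(\mathcal G)\cap\mathcal M(\mathcal H)$.

If there is no conflict, the observational distribution determines the effect as long as one of the graphs is correct. A common formula rules out a conflict.

A sound and complete identification strategy $\mathcal I$ is an algorithm that returns an identifying formula for every DAG and every pair of distinct nodes. The distance $d^{\mathcal I}(\mathcal G,\mathcal H)$ of Henckel et al. (2024) counts the ordered pairs for which the formula returned on $\mathcal H$ fails in $\mathcal G$.

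**Definition 2** (Optimal Identification Distance). We set $d^*(\mathcal G,\mathcal H)=\min_{\mathcal I}d^{\mathcal I}(\mathcal G,\mathcal H)$, where the minimum is over all sound and complete strategies.

A strategy can be changed on finitely many inputs. Therefore $d^*$ counts the pairs $(T,Y)$ without a common formula, and is symmetric.

### 3.2 General Properties

A common formula can be assembled from steps that are each valid in only one of the graphs. The device is the operation $xy^{-1}z$, familiar from the theory of permutable congruences (Mal'cev, 1954). All proofs are in the appendices.

**Proposition 3** (Alternating Derivations Yield Common Formulas). *An instance has a common formula if and only if there are formulas $I_0,\dots,I_s$ such that $I_0$ identifies the effect in $\mathcal G$, $I_s$ identifies it in $\mathcal H$, and any two consecutive formulas agree on $\mathcal M(\mathcal G)$ or on $\mathcal M(\mathcal H)$.*

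## 4 Common Formulas for All Effects

DAGs with a common causal order share the formula that adjusts for all predecessors (Henckel et al., 2024). Transitivity turns out to be unnecessary. A *tournament* assigns one direction to every pair of nodes.

**Theorem 4** (Edge Directions Suffice). *For every tournament $\tau$ on $\mathbf V$ one can compute formulas $F_T$, $T\in\mathbf V$, with the following property. If every edge of a DAG $\mathcal G$ that points into $\mathrm{De}(T,\mathcal G)$ belongs to $\tau$, then $F_T(f)=f(t\mid\mathrm{Pa}(T,\mathcal G))$ for all $f\in\mathcal M(\mathcal G)$.*

Pairwise judgements of direction thus only need to be right on adjacent pairs. One does not need to know which pairs are adjacent, and neither tests nor faithfulness are used.

**Corollary 5** (Zero Distance Means No Reversed Edge). *For a set of DAGs, every effect has a formula valid in all of them if and only if no edge occurs in both directions among them. In particular, $d^*(\mathcal G,\mathcal H)=0$ if and only if $\mathcal H$ reverses no edge of $\mathcal G$. In general, $d^*(\mathcal G,\mathcal H)\le(p-1)|\mathrm{An}(\mathbf R,\mathcal G)|$, where $\mathbf R$ is the set of endpoints of reversed edges.*

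## 5 Common Formulas for One Effect

### 5.1 Identification without a Formula

We measure how stably a pair of graphs determines an effect by its modulus of continuity, as in Donoho and Liu (1991).

**Definition 6** (Order). An instance has *order* $k\ge1$ if both of the following hold.

1. For all state spaces and $b>0$ there is a $C$ such that $\|\theta_{\mathcal G}(f)-\theta_{\mathcal H}(g)\|\le C\|f-g\|^{1/k}$ for all $f\in\mathcal M(\mathcal G)$ and $g\in\mathcal M(\mathcal H)$ with $f,g\ge b$.
2. For some state spaces, some $b,c>0$, and all small $\delta>0$, there are such $f_\delta,g_\delta$ with $\|f_\delta-g_\delta\|=O(\delta^k)$ and $\|\theta_{\mathcal G}(f_\delta)-\theta_{\mathcal H}(g_\delta)\|\ge c\delta$.

For fixed state spaces and $b$, let $R_n$ be the minimax expected error for estimating the effect from $n$ independent observations. The worst case is over both graphs and all compatible $f\ge b$.

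**Lemma 7** (Order Determines the Minimax Rate). *An instance of order $k$ has no conflict. It satisfies $R_n=O(n^{-1/(2k)})$ for all state spaces and $b$, and $R_n\asymp n^{-1/(2k)}$ for some. An instance with a common formula has order $1$, and an instance of order $k\ge2$ has no common formula.*

**Example 8** (Seven Nodes with Rate $n^{-1/4}$). Let $\mathcal G$ contain $T\to B\to Y$ and $T\to A\leftarrow L\to Y$, followed by nodes $U_1,U_2$ that have all earlier nodes as parents. Let $\mathcal H$ contain $T\leftarrow A\to Y$ and $Y\leftarrow U_1\to B\leftarrow U_2\to T$, followed by $L$ with all other nodes as parents. This instance has order $2$, and the rate $n^{-1/4}$ is attained with binary variables.

The example rests on an independence implication that follows from the conditional information inequality of Zhang and Yeung (1997). That inequality is known to be unstable under perturbation (Kaced and Romashchenko, 2013).

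### 5.2 Undecidability and Slow Rates

**Theorem 9** (Common Formulas and Rates Are Uncomputable).

1. *No algorithm halts on every instance without a conflict, accepts those with a common formula, and rejects those of order $3$.*
2. *No algorithm halts on every instance, accepts those with a common formula, and rejects those with a conflict.*
3. *Every integer $k\ge1$ is the order of some instance. No computable function of $p$ bounds the orders that occur on $p$ nodes.*

By the first part, an oracle for identifiability would not suffice to decide whether an effect can be estimated at rate $n^{-1/2}$. By the second, allowing more general formulas does not restore decidability, because no function of $f$ can resolve a conflict.

### 5.3 Approximating the Distance

**Theorem 10** (The Optimal Distance Cannot Be Approximated). *Fix $0<\alpha<1/2$. No algorithm halts on every pair of DAGs, accepts the pairs with $d^*\le\alpha\, p(p-1)$, and rejects the pairs that have a conflict on at least $(1-\alpha)\,p(p-1)$ effects.*

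In the worst case, no algorithm approximates $d^*/(p(p-1))$ better than the constant guess $1/2$.

## 6 Construction

We outline the proof of Theorem 9; Appendix B has the details. A sequence of nodes stands for a product of conditional probability matrices, and a conditional independence is a rule for rewriting such products. Together, our two graphs force two families of matrices to commute, so a product can store two counters. Further rules move the left end of the product along the run of a counter machine.

The effect is $f(y\mid t)$ in one graph and $f(y)$ in the other. If the run ends at a marginal independence, it rewrites the first expression into the second, and Proposition 3 gives a common formula. Selected steps can also be made to consume a self-adjoint factor. The run then shows only that a power of an operator vanishes. The operator itself still vanishes, but an approximate identity now loses a $k$th root. Most of the work lies in constructing positive distributions which show that this loss is real.

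## 7 Discussion

Fixing a strategy, as Henckel et al. (2024) do, cannot be avoided by optimizing over strategies. The optimized distance has a simple zero set, but its value is out of reach of any algorithm.

The negative results are worst-case statements. The hard graphs are large and dense, and we do not assume faithfulness. The state spaces are finite but not bounded in advance; for given state spaces, conflicts are decidable by real quantifier elimination. We leave open whether the problem is decidable for bounded degree, and whether the formulas of Theorem 4, which have at least exponential size as written, can be made polynomial.

## A Proofs

*Proof of Proposition 3.* Given a common formula, place it between the parent adjustment formulas of the two graphs. Conversely, let $K$ be the set of $r$ for which $I_{r-1}$ and $I_r$ agree on $\mathcal M(\mathcal G)$, and put $I=I_0\prod_{r\in K}I_r/I_{r-1}$. On $\mathcal M(\mathcal G)$ this equals $I_0$. On $\mathcal M(\mathcal H)$ the omitted ratios equal $1$, so the product telescopes to $I_s$. ∎

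*Proof of Theorem 4.* Let $g$ be a positive function of the variables in $\mathbf W\subseteq\mathbf V$. For $S\in\mathbf W$, write $g_S=g/\sum_s g$, and let $\mathbf O(S)$ be the set of out-neighbours of $S$ in $\tau$ within $\mathbf W$. Call $S$ *terminal* for $g$ if $g_S$ does not depend on $\mathbf O(S)$.

Let $\rho_{\mathbf A}$ substitute reference values for $\mathbf A$, and put
$$\Pi_Sg=\frac{(\rho_Sg)(\rho_{\mathbf O(S)}g)}{\rho_S\rho_{\mathbf O(S)}g}.$$
On logarithms, $\Pi_S=1-(1-\rho_S)(1-\rho_{\mathbf O(S)})$. Hence the $\Pi_S$ are commuting idempotents, and $\Pi_Sg=g$ if and only if $S$ is terminal. Write $\Pi_{\mathbf S}$ for their composition over $S\in\mathbf S$. Every member of $\mathbf S$ is terminal for $\Pi_{\mathbf S}g$.

By induction on $|\mathbf W|$ we construct a vector of formulas $F^{\mathbf W}(g)$, indexed by $\mathbf W$, such that
$$F^{\mathbf W}(g)=D^S(g):=\Big(g_S,\;F^{\mathbf W\setminus S}\big(\textstyle\sum_sg\big)\Big)\quad\text{whenever $S$ is terminal for }g,\tag{1}$$
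where $g_S$ is the entry at $S$. The empty set starts the induction.

Suppose $S\ne U$ are both terminal, and say $U\in\mathbf O(S)$. Then $g_S$ does not depend on $u$. Hence $g_U=(\sum_sg)_U$ and $g_S=(\sum_ug)_S$, so each of the two nodes stays terminal when the other is summed out. By induction, $D^S(g)$ and $D^U(g)$ both equal $\big(g_S,g_U,F^{\mathbf W\setminus\{S,U\}}(\sum_{s,u}g)\big)$.

Fix any ordering of the nodes and define, entrywise,
$$F^{\mathbf W}(g)=\prod_{\emptyset\ne\mathbf S\subseteq\mathbf W}D^{\min\mathbf S}(\Pi_{\mathbf S}g)^{(-1)^{|\mathbf S|+1}}.$$
If $S$ is terminal for $g$, then $\Pi_{\mathbf S}g=\Pi_{\mathbf S\cup\{S\}}g$. By the previous paragraph, the factors for $\mathbf S$ and $\mathbf S\cup\{S\}$ cancel for every nonempty $\mathbf S\not\ni S$. Only $D^S(g)$ remains, which proves (1).

Let $F_T$ be the entry of $F^{\mathbf V}$ at $T$. Under the hypothesis of the theorem, choose a childless node $S\in\mathrm{De}(T,\mathcal G)$. Then $f_S=f(s\mid\mathrm{Pa}(S,\mathcal G))$, so $S$ is terminal. If $S=T$, (1) gives the claim. Otherwise (1) reduces it to the graph without $S$. ∎

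*Proof of Corollary 5.* If no edge is reversed, extend the union of the graphs to a tournament and use $\sum_{\mathbf v\setminus\{t,y\}}f/F_T$. If $T\to Y$ and $Y\to T$ both occur, making $T$ and $Y$ dependent and everything else independent gives a conflict. For the bound, take a tournament that contains $\mathcal H$ and the unreversed edges of $\mathcal G$. Theorem 4 then applies to both graphs whenever $T\notin\mathrm{An}(\mathbf R,\mathcal G)$. ∎

*Proof of Lemma 7.* Condition 1 with $f=g$ excludes a conflict. For the upper bound, choose a graph and a compatible $\hat f\ge b$ closest to the empirical distribution, and report its effect. Then $\mathbb E\|\hat f-f\|=O(n^{-1/2})$. The error is $O(\|\hat f-f\|^{1/k})$ whichever graph is chosen, so Jensen's inequality applies.

For the lower bound, take $\delta=n^{-1/(2k)}$. Then $\chi^2(f_\delta,g_\delta)=O(1/n)$, and Le Cam's two-point bound gives $R_n\ge c'\delta$.

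A common formula is Lipschitz, which gives Condition 1 for $k=1$ and contradicts Condition 2 for $k\ge2$. Condition 2 for $k=1$ always holds: take independent variables and vary the law of $Y$. ∎

*Proof for Example 8.* The effect is $f(y\mid t)$ in $\mathcal G$ and $f(y)$ in $\mathcal H$. The graph $\mathcal G$ implies $T\perp Y\mid B$ and $A\perp B\mid T$. The graph $\mathcal H$ implies $T\perp Y\mid A$ and $A\perp B$.

Take $f,g$ as in Condition 1 and put $\eta=\|f-g\|$. All four operator identities hold at $f$ up to $O(\eta)$. Thus
$$(E_TE_Y)^*(E_TE_Y)=E_YE_AE_TE_BE_Y+O(\eta)=E_YE_AE_BE_Y+O(\eta)=O(\eta),$$
which gives Condition 1 with $k=2$.

For Condition 2, let all variables take values $\pm1$, with uniform sources. Define $q_1$ on $\mathcal G$ without $U_1,U_2$, and $q_2$ on $\mathcal H$ without $L$, by the conditional means
$$q_1:\quad B\sim\delta T,\qquad A\sim\delta T+L/3,\qquad Y\sim B/9+L/3,$$
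$$q_2:\quad T\sim\delta A+3\delta U_2,\qquad Y\sim A/9+U_1/3,\qquad B\sim(U_1+U_2)/3.$$
Under both laws, odd moments vanish and
$$\mathbb E[TA]=\mathbb E[TB]=\delta,\quad\mathbb E[TY]=\delta/9,\quad\mathbb E[BY]=1/9,\quad\mathbb E[TABY]=2\delta/9.$$
The moments $\mathbb E[AB]$ and $\mathbb E[AY]$ differ between the two laws by $\delta^2$ and $\delta^2/9$. With $\mathbf x=(t,a,b,y)$ and $r=q_1(l\mid\mathbf x)\,q_2(u_1,u_2\mid\mathbf x)$, put $f_\delta=q_1(\mathbf x)r$ and $g_\delta=q_2(\mathbf x)r$. These lie in the respective models and differ by $O(\delta^2)$, while each entry of the effects differs by $\delta/18$. ∎

## B Reduction Development

We first compile a combinatorial object, a track system, into two DAGs (B.1–B.4). We then draw counter machines as track systems (B.5) and spread the result to almost all effects (B.6).

### B.1 Track Systems

Let $\mathbb N=\{0,1,\dots\}$, and let $e_1,e_2$ be the unit vectors. Put $\lambda_M(x)=x$ for $x<M$ and $\lambda_M(x)=M+(x\bmod M)$ otherwise. We apply $\lambda_M$ to vectors coordinatewise.

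**Definition 11** (Track System). A *track system* is a graph on the vertices $(u,j)\in\mathbb N^2\times\{1,2\}$, where $j$ is called the layer. It consists of

- undirected *tracks*, each joining some $(u,j)$ to $(u+e_j,j)$;
- directed *switches*, each of the form $(u,j)\to(u,3-j)$;
- a set of vertices called *exits*.

For a given period $M$, the presence of each of these at $(u,j)$ depends only on $\lambda_M(u)$ and $j$. The *route* is the connected component of $o=((0,0),1)$, ignoring directions. We require:

- **(T1)** The route has a *level* function $\ell\ge0$ with $\ell(o)=1$ that is constant along tracks and increases by one along switches.
- **(T2)** A path with levels at most $1$ joins $o$ to a vertex of level $0$.
- **(T3)** If $(u,j)$ is an exit, then $(u,3-j)$ is not on the route.

**Proposition 12** (Track Systems Compile to DAGs). *From a track system one can compute an instance $(\mathcal G_1,\mathcal G_2,T,Y)$ with the following properties.*

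- *(a) If the route is finite and has no exit, there is a conflict.*
- *(b) If the route is finite and has exactly one exit, whose level $k$ is the largest on the route, the instance has order $k$. If $k=1$, it has a common formula.*
- *(c) If the route is infinite and all its levels are at most $1$, there is no conflict.*

### B.2 The Two Graphs

Let $N=20M$. The *core nodes* are $T$, $Y$, the four *heads* $A_1,A_2,B_1,B_2$, and the *lattice nodes* $X_z,P_z$ for $z\in\mathbb N^2$. We identify $X_z$ with $X_{z'}$, and $P_z$ with $P_{z'}$, whenever $\lambda_N(z)=\lambda_N(z')$. Thus there are finitely many nodes.

Let $\chi(z)=2$ if $z_1+z_2$ is even, and $\chi(z)=1$ otherwise. The value $\lambda_N(z)$ determines $\chi(z)$, $z\bmod N$, $\lambda_N(z+e_j)$ and $\lambda_M(\lfloor z/20\rfloor)$. The definitions below therefore respect the identification.

For each *colour* $i\in\{1,2\}$, define a partial parent map by
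$$\pi_i(P_z)=X_{z+e_i},\qquad\pi_{\chi(z)}(X_z)=P_z,\qquad\pi_i(A_i)=B_i,\qquad\pi_i(A_{3-i})=A_i,$$
$$\pi_1(Y)=T,\qquad\pi_2(Y)=X_0,\qquad\pi_2(T)=A_1.$$
Put $\mathrm{An}_i(U)=\{U,\pi_i(U),\pi_i^2(U),\dots\}$. Since $\chi$ alternates, a lattice node has at most three proper ancestors, and $\pi_i$ has no cycles.

A *rule* of colour $i$ is a triple $(U,\pi_i(C),C)$ from the following list, where $i,j\in\{1,2\}$.

| | Rule | Colour | Condition |
|---|---|---|---|
| R1 | $(X_{z+e_1+e_2},X_{z+e_i},P_z)$ | $i$ | none |
| R2 | $(X_{z+e_j},P_z,X_z)$ | $\chi(z)$ | none |
| R3 | $(B_j,X_{z+e_j},P_z)$ and $(B_j,P_z,X_z)$ | $j$ and $\chi(z)$, respectively | $z=20u+re_j$ with $0\le r<20$, and a track joins $(u,j)$ to $(u+e_j,j)$ |
| R4 | $(X_{20u},B_j,A_j)$ | $j$ | none |
| R5 | $(X_{20u},A_j,A_{3-j})$ | $j$ | $(u,j)\to(u,3-j)$ is a switch |

The following unordered pairs are *separated*, and no others:

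- in colour $i$, the node $C$ and each member of $\mathrm{An}_i(U)\cup\mathrm{An}_i(V)$, for every rule $(U,V,C)$ of that colour;
- in colour $1$, the pair $\{T,Y\}$, and the pair $\{B_j,X_{20u}\}$ for every exit $(u,j)$;
- in colour $2$, every pair of core nodes that contains $T$ or $Y$.

For each pair of core nodes not separated in colour $i$, add a *link node* of colour $i$. The DAG $\mathcal G_i$ has the edges $\pi_i(V)\to V$ and an edge from each link of colour $i$ to both nodes of its pair. The links of the other colour come last, each with all earlier nodes as parents.

**Lemma 13** (Rules Are Conditional Independences). *On $\mathcal M(\mathcal G_i)$, each rule $(U,V,C)$ of colour $i$ satisfies $U\perp C\mid V$. On $\mathcal M(\mathcal G_1)$, the effect is $f(y\mid t)$, and $B_j\perp X_{20u}$ for every exit $(u,j)$. On $\mathcal M(\mathcal G_2)$, the effect is $f(y)$, and $T,A_1,X_0,Y$ form a Markov chain.*

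*Proof.* Represent $f$ by structural equations with independent errors. A core node $U$ is a function of the errors and links attached to $\mathrm{An}_i(U)$. For each rule, $C$ lies outside $\mathrm{An}_i(U)\cup\mathrm{An}_i(V)$ and shares no link with this set. So $C$ is a function of $V$ and of variables independent of $(U,V)$.

In $\mathcal G_1$, the nodes $B_j$, $X_{20u}$ and $T$ have only links as parents. Exit pairs share no link, and neither do $T$ and $Y$. This gives the claims for $\mathcal G_1$. In $\mathcal G_2$, each of $T$ and $Y$ has a single parent and no core child. ∎

### B.3 Rewriting along the Route

A *word* is a sequence $V_0\cdots V_s$ of core nodes in which neighbours are distinct. Its *operator* is $E_{V_0}\cdots E_{V_s}$, and its *matrix* is the product of the matrices $f(v_{r+1}\mid v_r)$. A rule $(U,V,C)$ lets us exchange $UVC$ with $UC$, and $CVU$ with $CU$, inside a word. By Lemma 13 this preserves the operator and the matrix on one of the two models. Write $\sim$ for the equivalence generated by these steps.

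By R2 and R1, for both values of $j$,
$$X_{z+e_1+e_2}X_{z+e_j}X_z\sim X_{z+e_1+e_2}X_{z+e_j}P_zX_z\sim X_{z+e_1+e_2}P_zX_z.$$
Hence all words $X_z\cdots X_0$ that follow a monotone lattice path from $z$ to $0$ are equivalent. Write $\gamma(z)$ for any of them.

For a route vertex $(u,j)$ of level $\ell\le k$, let $\omega_k(u,j)$ be the alternating word in $A_1,A_2$ that has $k-\ell+1$ letters and ends in $A_j$, followed by $\gamma(20u)$.

**Lemma 14** (Words Are Constant along the Route). *Adjacent route vertices of level at most $k$ have equivalent words $\omega_k$.*

*Proof.* For $z$ as in R3, rules R3 and R2 give
$$B_jX_z\sim B_jP_zX_z\sim B_jX_{z+e_j}P_zX_z\sim B_jX_{z+e_j}X_z.$$
Thus $B_j\gamma(z)\sim B_j\gamma(z+e_j)$. To pass along a track, insert $B_j$ by R4, apply this twenty times, and remove $B_j$ by R4. For a switch $(u,j)\to(u,3-j)$, R5 gives $A_{3-j}A_j\gamma(20u)\sim A_{3-j}\gamma(20u)$. ∎

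*Proof of Proposition 12(c).* The word $\omega_1(o)=A_1X_0$ is equivalent to arbitrarily long words. For $f$ in both models, the operator of a word with $s+1$ letters has norm at most $\max_{U\ne W}\|E_UE_W\|^s$, which tends to $0$. So $A_1\perp X_0$. By Lemma 13, $T\perp Y$ and the effects agree. ∎

*Proof of the formula and of Condition 1 in Proposition 12(b).* Let $(u,j)$ be the exit. By Lemma 14 and R4,
$$\omega_k(o)\sim A_jB_j\gamma(20u),\tag{2}$$
and the right side has operator $0$ on $\mathcal M(\mathcal G_1)$.

Suppose $k=1$. Surround each word in a derivation of (2) by $T$ and $Y$. The resulting matrices are formulas, obtained by summing out one letter at a time. The first equals $f(y\mid t)$ on $\mathcal M(\mathcal G_2)$, and the last equals $f(y)$ on $\mathcal M(\mathcal G_1)$. Proposition 3 gives a common formula, and Lemma 7 gives order $1$.

For general $k$, take $f,g$ as in Condition 1 and put $\eta=\|f-g\|$. Every rewriting step holds at $f$ up to $O(\eta)$. Let $\Lambda=E_{A_1}E_{A_2}$. By (T2) and Lemma 14,
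$$E_{A_1}E_{X_0}=\Lambda\Gamma+O(\eta)$$
for a product of projections $\Gamma$. Inserting this into (2) gives $\Lambda_k\Gamma=O(\eta)$, where $\Lambda_k$ is the alternating product of $k+1$ projections that ends in $E_{A_2}$.

We have $\Lambda_k^*\Lambda_k=(\Lambda^*\Lambda)^k$. For $\|\varphi\|\le1$, Jensen's inequality for the spectral measure gives
$$\|\Lambda\varphi\|^2\le\langle\varphi,(\Lambda^*\Lambda)^k\varphi\rangle^{1/k}=\|\Lambda_k\varphi\|^{2/k}.$$
Hence $\|E_{A_1}E_{X_0}\|=O(\eta^{1/k})$. By Lemma 13, $f(y\mid t)-g(y)=O(\eta^{1/k})$. ∎

### B.4 Witness Distributions

It remains to prove (a), and Condition 2 in (b) for $k\ge2$. Each core node will be a vector of signs, which we call *bits*. For signs $\xi_x$ and a set $S$, write $\xi^S=\prod_{x\in S}\xi_x$.

The first lemma is an explicit, approximate version of the principle that latent variable models fill out their equality constraints near the uniform distribution (cf. Evans, 2018).

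**Lemma 15** (Links Realize Weak Dependence). *Let finitely many bits be distributed among the nodes of an undirected graph. There are $\varepsilon_0,b_0>0$ with the following property. Suppose that $|\mathbb E\xi^S|\le\varepsilon_0$ for all nonempty $S$, and that*
$$|\mathbb E\xi^{S'\cup S''}-\mathbb E\xi^{S'}\,\mathbb E\xi^{S''}|\le\eta\tag{3}$$
*whenever $S'$ and $S''$ meet disjoint sets of nodes with no edge between them. Then the law of $\xi$ is within $O(\eta)$ of a law generated as follows. Each edge carries an independent uniform variable on a fixed finite set. Given these, the nodes are independent, and each is drawn from a kernel that is at least $b_0$ and depends only on its incident edges.*

*Proof.* Let $S_V$ be the part of $S$ at node $V$, and $[S]$ the set of nodes that $S$ meets. Let $\kappa(S)$ be the joint cumulant of the variables $\xi^{S_V}$, $V\in[S]$. It is a polynomial in the moments, and it vanishes when the moments factorize across a split of $[S]$. So $\kappa(S)=O(\eta)$ if $[S]$ is disconnected. Also $\kappa(S)=O(\varepsilon_0)$ for all nonempty $S$.

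Let $\mathcal S$ contain the nonempty $S$ for which $[S]$ is connected, and put $K=|\mathcal S|+1$. For each $S\in\mathcal S$ fix a spanning tree of $[S]$. Set $w_{S,V}=K^{|[S]|}\kappa(S)$ at one node $V\in[S]$, and $w_{S,V}=1$ at the others. For small $\varepsilon_0$, all $|w_{S,V}|\le1$.

Give each edge $e$ independent fair signs $l_{e,S}$, $S\in\mathcal S$. Relative to the uniform law, give node $V$ the conditional density
$$1+\frac1K\sum_{S\in\mathcal S:\,V\in[S]}w_{S,V}\,\xi^{S_V}\prod_{e\in\mathrm{tree}(S),\ e\ni V}l_{e,S}\;\ge\;\frac1K.$$
Expand the moment of $\xi^R$ under this model. Each $V\in[R]$ chooses some $S$ with $S_V=R_V$. A term survives averaging over the signs $l$ exactly when each chosen $S$ is chosen by all of $[S]$. The moment is therefore a sum, over the partitions of $[R]$ into connected sets, of products of cumulants. By the moment–cumulant formula it differs from $\mathbb E\xi^R$ by $O(\eta)$. ∎

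**Bits.** Each of $T$, $Y$ and the heads is a single bit. Choose $L$ to exceed by at least $20$ every coordinate of $20u$, for $(u,j)$ on the route. For each *position* $z\in\{0,\dots,L\}^2$, introduce lattice bits $\tilde X_z$ and $\tilde P_z$. The node $X_z$ consists of all $\tilde X_{z'}$ with $\lambda_N(z')=\lambda_N(z)$, and likewise for $P_z$.

In colour $i$, the parent of a bit is given by the formulas for $\pi_i$, provided that the parent bit exists. Otherwise the bit is a *root*. Put $\xi_x=x\cdot\pi_i(x)$, or $\xi_x=x$ for a root. This is a bijective change of variables. The parent map divides the lattice bits into paths of diameter at most $2$, where distances between positions are taken in the maximum norm.

**Lattice weights.** Fix a small $\varepsilon>0$ and let $0<\delta\le\varepsilon$. Number the lattice bits $1,2,\dots$ by decreasing $z_1+z_2$, with $\tilde P_z$ before $\tilde X_z$. For a set $C$ of lattice bits, put
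$$J(C)=\{r\ge1: C\text{ has an odd number of bits numbered at least }r\},\qquad\nu(C)=\varepsilon^{|J(C)|}.$$
Since $J(C\triangle C')=J(C)\triangle J(C')$, we have $\nu(C\triangle C')=\nu(C)\nu(C')$ when $J(C)$ and $J(C')$ are disjoint.

The *clusters* of a set $R$ of lattice bits are its connected components under the relation "distance at most $6$". Let $\nu^*(R)$ be the product of $\nu$ over the clusters. For a cluster $C$ whose first bit has position $z$, let $u(C)$ be $z/20$ rounded coordinatewise to a nearest integer.

**Head weights.** For a set $Q$ of heads, let $h(Q)$ be its moment in the symmetric binary Markov chain $B_1,A_1,A_2,B_2$ with successive correlations $\varepsilon,\delta,\varepsilon$. Put $a(u,j)=\delta^{\ell(u,j)}$ on the route and $a(u,j)=0$ elsewhere. Then $a$ is constant along every track and is multiplied by $\delta$ along every switch. For odd $Q$, define
$$\psi_u(\{B_j\})=a(u,j),\qquad\psi_u(\{A_j\})=\varepsilon\,a(u,j),\qquad\psi_u(\{B_j,A_1,A_2\})=a(u,3-j),$$
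and let $\psi_u(Q)=0$ otherwise.

**The law.** For a set $Q$ of heads and a set $R$ of lattice bits, prescribe the moment of the product of $Q\cup R$ as
$$m(Q,R)=\begin{cases}h(Q)\,\nu^*(R)&\text{if $Q$ and all clusters of $R$ have even size,}\\ \psi_{u(C)}(Q)\,\nu^*(R)&\text{if $Q$ is odd, $C$ is the only odd cluster of $R$, and }\operatorname{diam}C\le6,\\0&\text{otherwise.}\end{cases}$$
All nontrivial moments are at most $\varepsilon$, so for small $\varepsilon$ they define a positive law. Finally, let $T$ and $Y$ be $A_1$ and $\tilde X_0$ multiplied by independent signs of mean $\varepsilon$. Nontrivial moments remain at most $\varepsilon$, and
$$\mathbb ET=\mathbb EY=0,\qquad\mathbb E[TY]=\varepsilon^3\,\nu(\{\tilde X_0\})\,\delta.\tag{4}$$**Lemma 16** (The Witness Respects Both Graphs). *Fix a colour $i$. Let $S',S''$ be nonempty sets of bits such that each node met by $S'$ is separated from each node met by $S''$. Then (3) holds with $\eta=0$ in case (a) of Proposition 12, and with $\eta=\delta^k$ in case (b).*

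*Proof.* In colour $2$, the signs $\xi_T$ and $\xi_Y$ are independent of each other and of all other $\xi_x$. In colour $1$, the only case involving $T$ or $Y$ is $S'=\{T\}$, $S''=\{Y\}$, and then both terms of (3) vanish by (4). So assume that $T$ and $Y$ do not occur.

After cancelling squares, $\xi^{S'}$ is the product of a set $Q'$ of heads and a set $R'$ of lattice bits. Define $Q''$ and $R''$ likewise, and put $Q=Q'\triangle Q''$ and $R=R'\triangle R''$. We must compare $m(Q,R)$ with $m(Q',R')\,m(Q'',R'')$.

*Step 1: lattice bits.* We claim that $\nu^*(R)=\nu^*(R')\nu^*(R'')$, and that the odd clusters of $R$ correspond one-to-one to those of $R'$ together with those of $R''$. This is trivial unless both $S'$ and $S''$ contain lattice bits, so suppose they do.

Separated lattice nodes are within distance $2$ modulo $N$. Hence all lattice bits of $S'\cup S''$ and their parents are within distance $6$ of each other modulo $N$. As $N\ge20$, their actual distances are at most $6$ or at least $14$. They therefore fall into *blocks* of diameter at most $6$ that are at least $14$ apart. The clusters of $R'$, $R''$ and $R$ are their nonempty intersections with the blocks.

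Take one bit from each side in the same block. One of them, $c$, belongs to the last node of a rule that causes the separation. Call the other $x$. The lattice nodes separated from $c$ by its own rules are those given by R1 or R2. Among their bits, the block can contain only those at the positions in that rule and the ancestors of those, since any other copy is at least $N-2$ away from $c$.

These positions are coordinatewise at least the position of the parent of $c$, so the parent bit exists. These bits are also numbered no later than that parent. Thus the set $J$ of the bits in $\xi_x$ lies at or before $\pi_i(c)$, while that of $\xi_c$ lies strictly after it. It follows that $\nu$ is multiplicative in each block.

Moreover, $c$ is not a root, so at most one side has roots in any block. A side without roots in a block contributes an even set there. This proves the claim.

*Step 2: $Q'$ and $Q''$ both even.* By Step 1 it suffices to show $h(Q)=h(Q')h(Q'')$. If both sides contain heads, these lie in $\{B_i,A_1,A_2\}$, and evenness excludes $B_i$. One side then has $A_1$ and the other has $A_2$, and both expressions equal $\varepsilon\delta$.

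Since $B_1$ and $B_2$ are not separated, $Q'$ and $Q''$ cannot both be odd. From now on let $Q''$ be odd, so that $S''$ contains exactly one of these two heads, say $B_j$. Both terms vanish unless $R$ has exactly one odd cluster $C$, and $\operatorname{diam}C\le6$.

*Step 3: $C$ corresponds to a cluster of $R'$.* Then $m(Q',R')=0$. A path of the parent map meets $R'$ in an odd set only if its root is in $S'$. Hence all of $C$ lies within distance $8$ of a lattice root in $S'$. That root is separated from $B_j$, which leaves two possibilities.

- It lies on the outer boundary of the box. Then $\psi_{u(C)}=0$ by the choice of $L$.
- It is $\tilde X_{20u}$ for an exit $(u,j)$. Then $u(C)=u$, and $|\psi_u|\le\eta$ by (T3).

In both cases $|m(Q,R)|\le\eta$.

*Step 4: $C$ corresponds to a cluster $C''$ of $R''$.* We show that
$$\psi_{u(C)}(Q)=h(Q')\,\psi_{u(C'')}(Q'').\tag{5}$$

Suppose first that $S'$ contains a head. This head is $A_1$ or $A_2$, and $j=i$. By R4 and R5, each bit of $C''$ is within distance $1$ of a point $20u$, and so $u(C)=u(C'')=u$. If $A_{3-i}\in S'$, there is also a switch from $(u,i)$, so that $a(u,3-i)=\delta\,a(u,i)$. The four products
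$$B_i,\qquad B_i\xi_{A_i},\qquad B_i\xi_{A_{3-i}},\qquad B_i\xi_{A_i}\xi_{A_{3-i}}$$
have $\psi_u$-values $a(u,i)$, $\varepsilon a(u,i)$, $a(u,3-i)$ and $\varepsilon a(u,3-i)$. So the factor $\xi_{A_i}$ contributes $\varepsilon$, and at a switch the factor $\xi_{A_{3-i}}$ contributes $\delta$. This is (5).

Now suppose that $S'$ contains no head, so that $Q=Q''$. If the block of $C$ contains no bit of $S'$, then $C=C''$ and (5) holds. Otherwise it contains some $x\in S'$. This bit is not a root, because $S''$ has a root in the block. There are two cases.

- $S''$ contains $A_1$ or $A_2$. Then $x$ is within distance $1$ of a point $20u$, and $u(C)=u(C'')=u$.
- $Q''=\{B_j\}$. Then $x$ is separated from $B_j$ by R3, so it lies on a track from some $(u,j)$ to $(u+e_j,j)$. Both $u(C)$ and $u(C'')$ belong to $\{u,u+e_j\}$, where $a(\cdot,j)$ is constant.

In both cases (5) holds. ∎

*Proof of Proposition 12(a) and of Condition 2 in (b).* Fix $\varepsilon$ small enough for Lemma 15 in both colours. Apply that lemma to the signs $\xi$ of colour $i$, on the graph of pairs that are not separated. The bits of a node $V$ can be recovered from its signs $\xi_x$ and from $\pi_i(V)$.

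We obtain a law $q_i$ on the core nodes $\mathbf x$ and the links $\mathbf l_i$ of colour $i$ that factorizes according to the corresponding subgraph of $\mathcal G_i$. It is bounded below uniformly in $\delta$, and its core margin is within $O(\eta)$ of the witness law. Put
$$r=q_1(\mathbf l_1\mid\mathbf x)\,q_2(\mathbf l_2\mid\mathbf x),\qquad f_\delta=q_1(\mathbf x)\,r,\qquad g_\delta=q_2(\mathbf x)\,r.$$
Each graph leaves the links of the other colour unconstrained. So $f_\delta\in\mathcal M(\mathcal G_1)$, $g_\delta\in\mathcal M(\mathcal G_2)$, and $\|f_\delta-g_\delta\|=O(\eta)$.

By (4), when $\eta=0$ or $k\ge2$, the conditional $f_\delta(y\mid t)$ varies with $t$ by at least $c\delta$ for small $\delta$. The effect $g_\delta(y)$ in $\mathcal G_2$ does not vary with $t$. For $\eta=0$ this is a conflict, and for $\eta=\delta^k$ it is Condition 2. ∎

### B.5 Counter Machines as Track Systems

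A two-counter machine has finitely many states $q$ and configurations $(q,n)$ with $n\in\mathbb N^2$. Each of its finitely many instructions leads from $(q,n)$ to $(q',n+D)$, where $D\in\{0,\pm e_1,\pm e_2\}$. An instruction applies when $n+D\ge0$ and an optional test of one counter for zero or nonzero succeeds. The machine is *reversible* if each configuration has at most one outgoing and one incoming step.

Counter machines simulate Turing machines (Minsky, 1967). Morita (1996) effectively converts any deterministic counter machine into a reversible one with additional counters. He then converts this into a reversible two-counter machine that stores the counters $n_1,n_2,\dots$ as $2^{n_1}3^{n_2}\cdots$. We use the following consequence.

> From a Turing machine one can compute a reversible two-counter machine with start configuration $(q_0,(1,0))$. If the Turing machine halts on empty input with output $0$ or $1$, the run is finite, and the final value of the first counter is odd exactly for output $0$.

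We also use the standard fact that no algorithm that always halts can tell Turing machines with output $0$ from those with output $1$.

Delete the step that enters the start configuration, if there is one. The component of the start configuration is then just the run, which is a finite or one-way infinite path. Call a configuration *final* if it has no successor.

For a large integer $M_0$, choose the following numbers in $\{1,\dots,M_0-2\}$.

- Choose distinct rows $r(q)$ for the states and $r(\iota)$ for the instructions. Let $r(\iota)$ exceed all state rows if $D=e_2$, and lie below them otherwise.
- Choose distinct columns $c(\iota),c'(\iota)$ for the instructions, with $c'(\iota)<c(\iota)$ exactly when $D=e_1$.

Draw the configuration $(q,n)$ as the layer-$1$ segment with points $M_0n+(x,r(q))$, $0\le x<M_0$. Draw a step from $(q,n)$ by instruction $\iota$ as a vertical, a horizontal and a vertical segment, with corners at $M_0n$ plus
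$$\big(c,r(q)\big),\qquad\big(c,r(\iota)\big),\qquad\big(c'+M_0D_1,r(\iota)\big),\qquad\big(c'+M_0D_1,r(q')+M_0D_2\big).$$
Horizontal segments lie in layer $1$ and vertical segments in layer $2$. Each segment is shorter than $M_0$ and has its own row or column modulo $M_0$, so distinct segments in one layer are disjoint.

Put a switch from layer $2$ to layer $1$ at each of the four corners. The levels along a step then read $\ell,\ell-1,\ell,\ell-1,\ell$. We may also *mark* a step by reversing its first switch. The levels then read $\ell,\ell+1,\ell+2,\ell+1,\ell+2$.

Join $o$ to the start segment by the path through $(0,0)$, $(M_0,0)$ and $(M_0,r(q_0))$, with switches from layer $2$ to layer $1$ at the last two points. This gives (T1) and (T2). Exits will be placed at the point $x=M_0-1$ of configuration segments. That column is unused, so (T3) holds.

Apart from the changes near the start, all our choices depend only on the state, on which counters are $0$ or $1$, and on their parities. We can therefore take $M=10M_0$. If the run is finite, has $s$ marked steps and ends at the only exit on the route, Proposition 12 gives order $2s+1$.

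*Proof of Theorem 9.* For part 1, put exits on all final configurations, and mark the steps that enter a final configuration with an even first counter. A finite run gives order $1$ or $3$, and an infinite run falls under Proposition 12(c). So the instance never has a conflict. Output $0$ gives a common formula, and output $1$ gives order $3$. An algorithm as in part 1 would separate the two outputs.

For part 2, mark nothing, and put exits only on final configurations with an odd first counter. Output $0$ gives a common formula, and output $1$ gives a conflict.

For part 3, first fix $k$. Take a switch $((0,0),2)\to o$ and a finite staircase path from $o$ with $k-1$ switches, all directed away from $o$. Let it end with a track leading to an exit. This system gives order $k$.

Next, mark all steps of a machine and put exits on all final configurations. A run of $s$ steps gives order $2s+1$. A computable bound on orders would thus give a computable bound on the length of finite runs. Simulating up to that bound would separate the two outputs. ∎

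### B.6 From One Effect to Almost All

*Proof of Theorem 10.* Let $(\mathcal G_1,\mathcal G_2,T,Y)$ be an instance from the proof of Theorem 9(2), on $p_0$ nodes. Take groups $\mathbf W_1,\dots,\mathbf W_r$ of $m$ new nodes each. For each ordered pair $a\ne b$, take a copy $\mathbf V_{ab}$ of the $p_0$ nodes. For $\prec$ equal to $<$ or $>$, define $\mathcal D_\prec$ as follows.

- If $a\prec b$, then $\mathbf V_{ab}$ carries $\mathcal G_1$, and all of $\mathbf W_a$ points to $T_{ab}$.
- If $b\prec a$, then $\mathbf V_{ab}$ carries $\mathcal G_2$, and all of $\mathbf V_{ab}$ points to all of $\mathbf W_a$.
- In both cases, $Y_{ab}$ points to all of $\mathbf W_b$.

These graphs are acyclic: list the copies of $\mathcal G_2$ first, then the groups in the order $\prec$, with each copy of $\mathcal G_1$ right after its group $\mathbf W_a$. There are $p=rm+r(r-1)p_0$ nodes. For large $r$ and then large $m$, at least $(1-\alpha)\,p(p-1)$ ordered pairs have the form $(U,U')\in\mathbf W_a\times\mathbf W_b$ with $a\ne b$. We show that each such pair inherits a common formula or a conflict. By symmetry let $a<b$. Then $U'$ is not a descendant of $U$ in $\mathcal D_>$, so the effect there is $f(u')$.

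*Common formula.* Let $c<d$. In $\mathcal D_<$, the group $\mathbf W_c$ acts on $\mathbf V_{cd}$ as additional independent noise for $T_{cd}$, so the margin on $\mathbf V_{cd}$ lies in $\mathcal M(\mathcal G_1)$. In $\mathcal D_>$, that margin lies in $\mathcal M(\mathcal G_2)$. Let $I_{cd}$ be the common formula applied to this margin, with any other free variables set to reference values. It equals $f(y_{cd}\mid t_{cd})$ on $\mathcal M(\mathcal D_<)$ and $f(y_{cd})$ on $\mathcal M(\mathcal D_>)$.

Obtain $\mathcal D'$ from $\mathcal D_<$ by deleting all of $\mathbf V_{cd}$ except $T_{cd}$ and $Y_{cd}$, for every $c<d$. The deleted parents of these two nodes are sources, and none is shared. So the margin of any $f\in\mathcal M(\mathcal D_<)$ factorizes according to $\mathcal D'$, with the same effects.

Write down the factorization of $\mathcal D'$ with $I_{cd}$ in place of each $f(y_{cd}\mid t_{cd})$. Let $J$ be the resulting expression for the effect of $U$ on $U'$, and $J_0$ the expression for the margin of $U'$.

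On $\mathcal M(\mathcal D_<)$, $J$ is the effect and $J_0=f(u')$. On $\mathcal M(\mathcal D_>)$, no $I_{cd}$ depends on $t_{cd}$. This cuts every directed path from $U$ to $U'$, so $J=J_0$. Hence $f(u')J/J_0$ is a common formula.

*Conflict.* Let $f$ be the witness from B.4, under which $T$ and $Y$ are dependent signs. Place it on $\mathbf V_{ab}$, let $U$ and $U'$ be signs, and make all other variables constant. For small $\beta>0$, consider
$$f(\mathbf v_{ab})\cdot\frac12\Big(1+\frac{\beta\,u\,t}{f(t\mid\mathrm{Pa}(T,\mathcal G_1))}\Big)\cdot\frac12\Big(1+\frac{u'y}2\Big).$$
As written, this factorizes according to $\mathcal D_>$. It also factorizes according to $\mathcal D_<$, with $U$ uniform and with the kernel $f(t\mid\mathrm{Pa}(T,\mathcal G_1))+\beta ut$ for $T$.

In $\mathcal D_<$, setting $U=u$ gives $Y$ the law
$$f(y)+\beta u\,\big(f(y\mid T=1)-f(y\mid T=-1)\big).$$
This depends on $u$, and hence so does the law of $U'$. The two graphs therefore have a conflict on $(U,U')$.

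An algorithm as in Theorem 10 would thus separate output $0$ from output $1$. ∎
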